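# Explicit Burkholder Functions for Matrix Online Learning with Composite Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZigZag method of Foster, Rakhlin and Sridharan (2017) turns a Burkholder function for a norm into an online learner whose regret is controlled by the empirical Rademacher complexity of the observed data. For the Schatten norms, including the nuclear and spectral norms, these functions were available only as suprema over all martingales, and constructing an efficiently computable one was left open. We solve this problem. For every $1<p<\infty$, we give a Burkholder function for the Schatten $p$-norm as the value of an explicit convex program or convex–concave saddle problem. Its constant is dimension-free and within a factor of 10 of the best possible. The construction factorizes one argument and uses the factors as row and column weights for the other. It extends to subspaces and quotients, and hence to arbitrary sums of nuclear-norm, sparsity and graph regularizers. For all these classes we obtain a polynomial-time learner whose regret, on every sequence, is within a logarithmic factor of the empirical Rademacher complexity. The factor does not depend on the horizon.

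## 1. Introduction

In online supervised learning, a learner predicts a stream of labels and is compared with the best hypothesis in hindsight. Worst-case regret bounds ignore the fact that some streams are much easier than others. Foster et al. (2017) showed that the empirical Rademacher complexity is the right benchmark for an individual stream: no regret bound that depends only on the features can be smaller. Their ZigZag method approaches this benchmark whenever one can evaluate a *Burkholder function* for the norm that measures the features. They supplied such functions for $\ell_p$ norms, Hilbert norms and certain group norms.

Many prediction problems, however, have a matrix parameter. In click prediction, for example, the parameter describes interactions between user and item features. It is expected to have low rank and to vary smoothly over a similarity graph, so one constrains the sum of a nuclear norm and a graph penalty. To apply ZigZag here, one needs a Burkholder function for a matrix norm, and a way to combine it with the second penalty.

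Already the first step is an obstacle. The function for $\ell_p$ is a sum of scalar functions over coordinates. A Burkholder function has two arguments, and two matrices generally do not share singular vectors, so this recipe has no direct analogue. Foster et al. (2017, Section 5.2) pointed out that no efficient construction was known for the spectral norm, the nuclear norm, or the Schatten norms in general. To our knowledge, none has been published since.

Our construction resembles an idea that Wang et al. (2025), following Rao et al. (2015), use for low-rank bandits with graph information. They pass from a matrix to its two factors, where a nuclear norm and a quadratic penalty merge into one norm with row and column weights. We use similar weights to put the two arguments of a Burkholder function in one weighted geometry. The paper makes three contributions.

1. **Methodologically**, we introduce a potential built from the traces of two block matrices with the same diagonal blocks. The curvature of one term dominates that of the other. Optimizing over the shared blocks gives the required concavity.

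2. **Theoretically**, we obtain polynomial-time Burkholder functions for all Schatten norms, with a constant of optimal order for $1<p<\infty$. We also obtain them for every norm formed from a Schatten norm by taking subspaces and quotients.

3. **Algorithmically**, we give a learner whose state consists of two sums and one scalar, and whose regret bound holds for *every* choice of signs. Averaging over signs gives the Rademacher benchmark for composite regularizers, such as a nuclear norm plus a penalty on an arbitrary graph.

### 1.1. Related Literature

#### 1.1.1. Adaptive Online Learning with Matrices

Diagonal AdaGrad (Duchi et al. 2011) attains the Rademacher benchmark on the cube. Shampoo and its one-sided variants (Gupta et al. 2018, Xie et al. 2025, Jiang et al. 2026) give bounds on the spectral-norm ball in terms of row or column second moments. Foster et al. (2018) treat the plain nuclear-norm ball with a trace-exponential potential of the first and second moments. None of these methods gives a Burkholder function in the sense of Foster et al. (2017), and none treats general sums of regularizers.

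#### 1.1.2. Burkholder Functions and Schatten Classes

Burkholder (1984, 1986) found the sharp scalar constant and showed that a Burkholder function exists exactly when martingale differences are unconditional (the UMD property). The Schatten classes have this property (Bourgain 1986, Pisier and Xu 1997), and Randrianantoanina (2002) determined the order of the constant. These results give the function only as a supremum over martingales of unbounded length (Hytönen et al. 2016, Theorem 4.5.6). Our contribution is a finite formula that can be computed.

Several other ingredients are borrowed. The block-matrix form of the nuclear norm is due to Fazel et al. (2001). The scalar function $\operatorname{Re}(|x|+iy)^p$ comes from work on conjugate functions (Pichorides 1972). Passing between dual inequalities by a min–max Legendre transform is a known device; see Ivanisvili et al. (2018). With Wang et al. (2025) we share the row and column weighting described above, but none of their results is used in our proofs.

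### 1.2. Notations and Preliminaries

For a matrix $A$, $\|A\|_p$ is the $\ell_p$ norm of its singular values. Thus $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms. We write $p'$ for the conjugate exponent and $p^*=\max\{p,p'\}$, and we set
$$\beta_p=10(p^*-1).$$

**Definition 1 (Burkholder function).** A function $\mathbf U$ is Burkholder for $(\|\cdot\|,p,\beta)$ if, for all $S,Z$:

- **(B1)** $\|S\|^p-\beta^p\|Z\|^p\le \mathbf U(S,Z)\le\beta^p\|S\|^p-\|Z\|^p$.
- **(B2)** The map $H\mapsto\mathbf U(S+H,Z+\epsilon H)$ is concave for each $\epsilon\in\{-1,1\}$.

Foster et al. (2017) require only $\mathbf U(0,0)\le0$ in place of the upper bound, so Definition 1 is slightly stronger than theirs. Property (B2) is equivalent to concavity of $Z\mapsto\mathbf U(S_0+\epsilon Z,Z)$ for all $S_0$ and $\epsilon$.

**Definition 2 (Trace of a power).** If a square matrix $A$ has no eigenvalue in $(-\infty,0)$, let $\operatorname{tr}A^p=\sum_j\lambda_j(A)^p$, using the principal branch and $0^p=0$.

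This applies to $A=D+K$ with $D\succeq0$ and $K$ skew-Hermitian, since the eigenvalues then have nonnegative real parts. The function is continuous on such matrices, and it is real when $A$ is real.

**Definition 3 (Representable norm).** A norm $\Omega$ on $\mathbb R^n$ is $(s,N)$-representable if there is a linear subspace $\mathcal V\subseteq\mathbb R^n\times\mathbb R^{N_1\times N_2}$, with $N=\min\{N_1,N_2\}$, such that
$$\Omega(W)=\min\{\|A\|_s:(W,A)\in\mathcal V\}.$$
We call $A$ a *lift* of $W$ when $(W,A)\in\mathcal V$.

### 1.3. Organization of This Paper

Section 2 states the problem, and Section 3 gives the construction and the learner. Section 4 contains the guarantees, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Problem Formulation

Fix a norm $\Omega$ on $\mathbb R^n$, which may be a space of matrices, and let $\|\cdot\|$ be its dual norm. In round $t$, the learner observes $X_t\in\mathbb R^n$, predicts $\hat y_t\in\mathbb R$, and then observes a convex loss $\ell_t$. As in Foster et al. (2017), the prediction may be any real number. The regret is
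$$\operatorname{Reg}_T=\sum_{t=1}^T\ell_t(\hat y_t)-\min_{\Omega(W)\le1}\sum_{t=1}^T\ell_t(\langle W,X_t\rangle).$$
The benchmark is
$$\operatorname{Rad}(X_{1:T})=\mathbb E\Big\|\sum_{t=1}^T\epsilon_tX_t\Big\|,$$
where the signs $\epsilon_t$ are independent and uniform.

If $g_t\in\partial\ell_t(\hat y_t)$, convexity gives
$$\operatorname{Reg}_T\le\sum_{t=1}^Tg_t\hat y_t+\Big\|\sum_{t=1}^Tg_tX_t\Big\|.\tag{1}$$

ZigZag controls (1) by tracking $\mathbf U(S,Z)$, where $S=\sum_t g_tX_t$ and $Z=\sum_t\epsilon_tg_tX_t$. By (B2), a suitable prediction offsets any increase of $\mathbf U$. By (B1), the plain sum $S$ can then be exchanged for the signed sum $Z$. The open problem is to find such a $\mathbf U$ for the Schatten norms that can be evaluated in polynomial time.

## 3. Method

### 3.1. Construction of the Potential with Row and Column Weights

A factorization $Z=FG^\top$ determines weights $L=FF^\top$ and $R=GG^\top$. The triples obtained in this way are exactly those for which
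$$M=\begin{pmatrix}L&Z\\Z^\top&R\end{pmatrix}\succeq0.$$
We write $M_{12}$ for the upper right block. The nuclear norm of $Z$ is the minimum of $\frac12\operatorname{tr}M$ over the weights. The minimum is attained by the *balanced* matrix $M(Z)$, which has $L=(ZZ^\top)^{1/2}$ and $R=(Z^\top Z)^{1/2}$.

We attach the same weights to a second matrix $S$. For $1<p<2$, define
$$\Phi_p(S,M)=-\frac1{p-1}\left[\operatorname{tr}\begin{pmatrix}L&S\\-S^\top&R\end{pmatrix}^{p}+2^{2-p}\operatorname{tr}\begin{pmatrix}L&Z\\Z^\top&R\end{pmatrix}^{p}\right].\tag{2}$$

A change $H$ in either off-diagonal block has curvature governed by the weighted norms
$$\|(\lambda I+L)^{-1/2}H(\lambda I+R)^{-1/2}\|_2,\qquad\lambda>0.$$
These norms do not see the sign of $H$, which is what (B2) requires.

Our function is obtained by optimizing over the weights:
$$\mathbf U_p(S,Z)=\sup\{\Phi_p(S,M):M\succeq0,\ M_{12}=Z\},\qquad1<p<2.\tag{3}$$
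For $p=2$, take the usual $\mathbf U_2(S,Z)=\|S\|_2^2-\|Z\|_2^2$. For $p>2$, put $q=p'$ and define
$$\mathbf U_p(S,Z)=p\beta_p^p\,\sup_{M\succeq0}\,\inf_A\Big\{\tfrac1q\Phi_q(A,M)+\langle S,M_{12}\rangle-\langle Z,A\rangle\Big\}.\tag{4}$$

Finally, suppose the feature norm is $(r,N)$-representable, with $r\in[1,\infty]$. Let $m=\lceil\log_2(4N)\rceil$, and let $p$ be the point of $[1+1/m,\ m+1]$ nearest to $r$. Set $c=2$ if $r<p$, and $c=1$ otherwise. Define
$$\mathbf U(S,Z)=c^p\sup_{\tilde Z\text{ lift of }Z}\ \inf_{\tilde S\text{ lift of }S}\mathbf U_p(\tilde S,\tilde Z).\tag{5}$$

### 3.2. Potential-Based Prediction Strategy

Algorithm 1 is ZigZag with two changes. The current sign is fixed before the prediction, and the restart test includes the current feature. The first change makes the guarantee pathwise. The second keeps the signed sum within its scale $B$.

> **Algorithm 1: ZigZag with Restarts**
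>
> **Input:** a Burkholder function $\mathbf U$ for $(\|\cdot\|,p,\beta)$, and signs $\epsilon_1,\epsilon_2,\dots$
>
> Set $S=Z=0$ and $B=0$. In each round $t$:
>
> 1. Observe $X_t$ and set $\nu=\|Z\|+\|X_t\|$.
> 2. If $\nu>B$, restart by setting $B=2\nu$ and $S=Z=0$.
> 3. If $B=0$, predict $0$. Otherwise predict $\hat y_t=-a_t$, where $a_t$ is a supergradient at $0$ of
> $$f_t(g)=\frac{\mathbf U(S+gX_t,\ Z+\epsilon_tgX_t)}{p(\beta B)^{p-1}}.$$
> 4. Receive $g_t$. Add $g_tX_t$ to $S$ and $\epsilon_tg_tX_t$ to $Z$.

> **Algorithm 2: Averaged ZigZag**
>
> 1. Draw $J=nT$ independent uniform sign sequences, and start one copy of Algorithm 1 for each.
> 2. In each round, predict the average $\hat y_t$ of the $J$ predictions.
> 3. Pass the same $g_t\in\partial\ell_t(\hat y_t)$ to every copy.

## 4. Theory

### 4.1. Assumptions

**Assumption 1 (Losses).** Each $\ell_t$ is convex and 1-Lipschitz.

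**Assumption 2 (Regularizer).** The norm $\Omega$ is $(s,N)$-representable for some $s\in[1,\infty]$.

Nothing is assumed about the size of the features or how they are generated. In statements about running time, the data and all finite exponents are rational, and $\mathcal V$ is given by a rational basis. The next lemma shows that a sum of regularizers satisfies Assumption 2 as a single norm, and that (5) applies to its dual.

**Lemma 1.**

(a) Let $\mathcal T_j:\mathbb R^n\to\mathbb R^{a_j\times b_j}$ be linear maps. If $\Omega(W)=\sum_j\|\mathcal T_jW\|_1$ is a norm, then it is $(1,N)$-representable with $N=\min\{\sum_ja_j,\sum_jb_j\}$.

(b) The dual of an $(s,N)$-representable norm is $(s',N)$-representable.

### 4.2. Deriving Burkholder Functions for Matrix Norms

**Theorem 1 (The Weighted Potential).** Let $1<p<2$.

(i) For every $S_0$ and $\theta\in[-1,1]$, the map $M\mapsto\Phi_p(S_0+\theta M_{12},M)$ is concave on $\{M\succeq0\}$.

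(ii) For all $S$ and $M\succeq0$,
$$\|S\|_p^p-\beta_p^p\|M\|_p^p\le\Phi_p(S,M)\le\beta_p^p\|S\|_p^p-\|M\|_p^p.$$
For the balanced matrix, $\Phi_p(S,M(Z))\ge\|S\|_p^p-\beta_p^p\|Z\|_p^p$.

(iii) The map $S\mapsto\Phi_p(S,M)$ is convex.

These properties give our main result.

**Theorem 2 (Burkholder Functions for Schatten Norms).** For every $1<p<\infty$ and all matrix dimensions, $\mathbf U_p$ is Burkholder for $(\|\cdot\|_p,\ p,\ 10(p^*-1))$. It is convex in $S$ and concave in $Z$. It can be evaluated to additive error $\delta$ in time polynomial in the input length, $p^*$ and $\log(1/\delta)$.

The constant is optimal up to the factor 10. Indeed, restricting any Burkholder function to multiples of one rank-one matrix gives a scalar Burkholder function, whose constant is at least $p^*-1$ (Burkholder 1984).

**Theorem 3 (Burkholder Functions for Composite Norms).** Under Assumption 2, let $\|\cdot\|$ be the dual of $\Omega$. The function (5), with $r=s'$, is Burkholder for $(\|\cdot\|,p,\beta)$, where
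$$\beta=20\min\{s^*-1,\ \lceil\log_2(4N)\rceil\}.\tag{6}$$
It can be evaluated to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

In particular, the nuclear and spectral norms on $\mathbb R^{d_1\times d_2}$ have polynomial-time Burkholder functions with constant $O(\log(2\min\{d_1,d_2\}))$. Theorems 2 and 3 therefore cover every norm named in the open problem.

### 4.3. Analyzing Regret Bound for Arbitrary Signs

**Theorem 4 (Pathwise Regret).** For all features, all $g_t\in[-1,1]$, all signs and all $T$, Algorithm 1 satisfies
$$\sum_{t=1}^Tg_t\hat y_t+\Big\|\sum_{t=1}^Tg_tX_t\Big\|\le8\beta\max_{t\le T}\Big\|\sum_{u\le t}\epsilon_ug_uX_u\Big\|+4\beta\max_{t\le T}\|X_t\|.\tag{7}$$
Under Assumption 1, the right side bounds $\operatorname{Reg}_T$. With the function (5), a finite-precision version runs in polynomial time per round and satisfies (7) with the right side tripled.

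### 4.4. Deriving Overall Regret Bound

**Theorem 5 (Overall Regret).** There is a universal constant $C$ with the following property. Under Assumptions 1 and 2, Algorithm 2 with the function (5) runs in polynomial time. With probability at least $1-e^{-nT}$ over its initial signs, simultaneously for all sequences of features and losses,
$$\operatorname{Reg}_T\le C\min\{s^*,\log(2N)\}\operatorname{Rad}(X_{1:T}).$$

The adversary may be adaptive and may even see the signs. For comparison, the tuned bound of Foster et al. (2017, Section 5) assumes access to a Burkholder function, holds in expectation, and has a factor $\beta^2\log^2T$ and an additive term.

We do not claim that the factor in Theorem 5 is optimal for each individual norm. For the plain nuclear-norm ball, for instance, the leading term in the bound of Foster et al. (2018) has a factor $\sqrt{\log N}$.

## 5. Examples

The examples in this section are analytic. We report no numerical experiments.

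### 5.1. The Scalar Case

For $1\times1$ matrices and $1<p<2$, concavity and symmetry allow us to take $L=R\ge|Z|$ in (3). The objective decreases in this common value, so
$$\mathbf U_p(S,Z)=-\frac{2\operatorname{Re}(|Z|+iS)^p+4|Z|^p}{p-1}.$$
This is the function of Pichorides with a concave correction. In higher dimensions, the optimized weights take the place of $|Z|$.

### 5.2. Composite Regularizers

A Euclidean norm is the nuclear norm of a single row or column. An absolute value is the nuclear norm of a $1\times1$ matrix. Hence Lemma 1 and Theorem 5 give the following factors, for any positive weights on the summands and dimensions at least 2.

| Regularizer $\Omega(W)$ | Factor multiplying $\operatorname{Rad}$ |
|---|---|
| Nuclear norm plus $(\operatorname{vec}(W)^\top\mathcal L\operatorname{vec}(W))^{1/2}$, where $\mathcal L$ is the Laplacian of any graph on the entries | $O(\log\min\{d_1,d_2\})$ |
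| Nuclear norm plus the sum of the absolute entries | $O(\log(d_1d_2))$ |
| Sum of the nuclear norms of the unfoldings of a $d_1\times\dots\times d_k$ tensor | $O(\log\sum_jd_j)$ |
| Nuclear norm of the $d\times d$ Hankel matrix of a filter | $O(\log d)$ |

In the first row, the graph needs no product structure, and the factor does not depend on it.

These bounds do not follow formally from learners for the separate regularizers. The dual of a sum is a quotient norm, and the best way to split $X_t$ among the summands can depend on future data. Formula (5) avoids committing to a split, because it lifts the accumulated sums afresh in each round.

### 5.3. Nonrandom Signs

Take $\epsilon_t=(-1)^t$ and write $G_t=g_tX_t$. Theorem 4 gives
$$\operatorname{Reg}_T\le8\beta\sum_{k\le T/2}\|G_{2k}-G_{2k-1}\|+12\beta\max_t\|X_t\|.$$
With constant features and a fixed linear loss, this bound stays constant while $\operatorname{Rad}(X_{1:T})$ grows like $\sqrt T$. This is consistent with the optimality of the Rademacher benchmark, since (7) also depends on the losses.

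## 6. Conclusion

We have constructed polynomial-time Burkholder functions for the Schatten, nuclear and spectral norms, which settles the problem left by Foster et al. (2017). The key step is to measure both arguments with the row and column weights of one factorization. The construction passes to subspaces and quotients, so it also gives adaptive learners for composite regularizers. Our running-time bound relies on general convex optimization. Finding a fast specialized solver and determining the sharp constant are left for future work.

---

# Supplemental Material

Two elementary facts are used repeatedly. An infimum of concave functions is concave. The supremum of a jointly concave function over some of its variables, subject to a joint convex constraint, is concave in the remaining variables.

## Appendix A. Proof of Lemma 1

For (a), the nuclear norm is additive over diagonal blocks. Take $\mathcal V=\{(W,\operatorname{diag}(\mathcal T_1W,\mathcal T_2W,\dots))\}$.

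For (b), define the subspace
$$\mathcal V^\circ=\{(X,C):\langle X,W\rangle=\langle C,A\rangle\text{ for all }(W,A)\in\mathcal V\}.$$
Let $\|\cdot\|$ be the dual norm. If $(X,C)\in\mathcal V^\circ$, Hölder's inequality gives $\|X\|\le\|C\|_{s'}$.

Conversely, $|\langle X,W\rangle|\le\|X\|\|A\|_s$ for all $(W,A)\in\mathcal V$. Thus $A\mapsto\langle X,W\rangle$ is a well-defined linear functional, of norm at most $\|X\|$, on the space of all lifts. By the Hahn–Banach theorem, it is represented by some $C$ with $\|C\|_{s'}\le\|X\|$. Then $(X,C)\in\mathcal V^\circ$. A basis of $\mathcal V^\circ$ is found by linear algebra. ∎

## Appendix B. Proof of Theorem 1

Fix $1<p<2$ and write $\tau(A)=\operatorname{tr}A^p$. This function is holomorphic on the open set of matrices whose spectrum avoids $(-\infty,0]$. Let $\tau''(A)[E]$ be its second derivative in the direction $E$. For $D\succ0$ and any complex matrix $E$, define
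$$Q_D(E)=c_p\int_0^\infty\lambda^{p-1}\big\|(\lambda I+D)^{-1/2}E(\lambda I+D)^{-1/2}\big\|_2^2\,d\lambda,\qquad c_p=\frac{p\sin((p-1)\pi)}{\pi}>0.$$
The integral converges because $p<2$. We need three lemmas, which are proved in Sections B.1–B.3.

**Lemma B.1.** Let $D\succ0$.

(a) If $K$ is skew-Hermitian, then $|\tau''(D+K)[E]|\le Q_D(E)$.

(b) If $E$ is Hermitian, then $\tau''(D)[E]=Q_D(E)$.

(c) If $0\prec M\preceq2D$, then $Q_D(E)\le2^{2-p}Q_M(E)$.

**Lemma B.2.** If $D\succeq0$ and $K$ is skew-Hermitian, then
$$\tfrac{p-1}2\|K\|_p^p-3\|D\|_p^p\le-\operatorname{Re}\tau(D+K)\le\|K\|_p^p.$$

**Lemma B.3.** For $D\succeq0$, the map $K\mapsto-\operatorname{Re}\tau(D+K)$ is convex on skew-Hermitian matrices.

*Proof of Theorem 1.* Put
$$D=\begin{pmatrix}L&0\\0&R\end{pmatrix},\qquad K=\begin{pmatrix}0&S\\-S^\top&0\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Then
$$(p-1)\Phi_p(S,M)=-\tau(D+K)-2^{2-p}\tau(M).$$
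Since $2D=M+PMP$, we have $M\preceq2D$ and $\|D\|_p\le\|M\|_p$. Also $\|K\|_p^p=2\|S\|_p^p$.

(i) By continuity, it suffices to treat $M\succ0$. When $M$ moves in a symmetric direction $E$ and $S=S_0+\theta M_{12}$, the matrix $D+K$ moves in the direction $E_\theta$, where
$$E=\begin{pmatrix}\dot L&H\\H^\top&\dot R\end{pmatrix},\qquad E_\theta=\begin{pmatrix}\dot L&\theta H\\-\theta H^\top&\dot R\end{pmatrix}.$$
Because $D$ is block diagonal, $Q_D$ is a sum of nonnegative quadratic forms in the four blocks. Hence $Q_D(E_\theta)\le Q_D(E)$. By Lemma B.1, the second derivative of $(p-1)\Phi_p$ is at most
$$Q_D(E_\theta)-2^{2-p}Q_M(E)\le Q_D(E)-2^{2-p}Q_M(E)\le0.$$

(ii) Lemma B.2 and $1\le2^{2-p}\le2$ give
$$(p-1)\|S\|_p^p-5\|M\|_p^p\le(p-1)\Phi_p(S,M)\le2\|S\|_p^p-\|M\|_p^p.$$
The nonzero eigenvalues of $M(Z)$ are twice the nonzero singular values of $Z$. For this matrix, $\tau(M)=2^p\|Z\|_p^p$ and $\|D\|_p^p=2\|Z\|_p^p$. Therefore
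$$(p-1)\Phi_p(S,M(Z))\ge(p-1)\|S\|_p^p-6\|Z\|_p^p-4\|Z\|_p^p.$$
Divide these inequalities by $p-1<1$ and use $10/(p-1)=\beta_p\le\beta_p^p$.

(iii) This is Lemma B.3, since $K$ is linear in $S$. ∎

### B.1. Proof of Lemma B.1

The first derivative of $\tau$ at $A$ in the direction $E$ is $p\operatorname{tr}(A^{p-1}E)$. The classical formula for fractional powers reads
$$pA^{p-1}=c_p\int_0^\infty\lambda^{p-2}\big[I-\lambda(\lambda I+A)^{-1}\big]\,d\lambda.$$
Differentiating it gives
$$\tau''(A)[E]=c_p\int_0^\infty\lambda^{p-1}\operatorname{tr}\big[((\lambda I+A)^{-1}E)^2\big]\,d\lambda.$$
Differentiation under the integral is justified because this integrand is $O(\lambda^{p-1}(1+\lambda)^{-2})$, locally uniformly in $A$.

Take $A=D+K$, and put $V=(\lambda I+D)^{-1/2}$ and $C=(I+VKV)^{-1}$. The matrix $VKV$ is skew-Hermitian, so $\|C\|_\infty\le1$. Since $(\lambda I+A)^{-1}=VCV$, the trace in the integrand equals $\operatorname{tr}[(CVEV)^2]$. Its modulus is at most
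$$\|CVEV\|_2^2\le\|VEV\|_2^2,$$
which proves (a). If $K=0$ and $E$ is Hermitian, the trace equals $\|VEV\|_2^2$, which proves (b).

For (c), note that
$$\|VEV\|_2^2=\operatorname{tr}\big[(\lambda I+D)^{-1}E(\lambda I+D)^{-1}E^*\big]$$
is nonincreasing in $D$ for the semidefinite order. Hence $Q_M(E)\ge Q_{2D}(E)$. Substituting $\lambda=2\mu$ gives $Q_{2D}(E)=2^{p-2}Q_D(E)$. ∎

### B.2. Proof of Lemma B.2

*Lower bound.* By continuity, assume that $D\succ0$ and that $K$ is invertible. For $t\ge0$, let
$$\psi(t)=\tau(tD)-\operatorname{Re}\tau(tD+K).$$
Parts (a) and (b) of Lemma B.1 give $\psi''(t)\ge0$ for $t>0$. The eigenvalues of $K$ are purely imaginary, so
$$\psi(0)=-\cos(p\pi/2)\|K\|_p^p=\sin((p-1)\pi/2)\|K\|_p^p\ge(p-1)\|K\|_p^p.$$
The matrix $K$ is normal, and $\tau$ is holomorphic near it. Hölder's and Young's inequalities give
$$\psi'(0)=-p\operatorname{Re}\operatorname{tr}(K^{p-1}D)\ge-p\|K\|_p^{p-1}\|D\|_p\ge-\tfrac{p-1}2\|K\|_p^p-2^{p-1}\|D\|_p^p.$$
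Convexity gives $\psi(1)\ge\psi(0)+\psi'(0)$. Subtract $\tau(D)=\|D\|_p^p$ and use $1+2^{p-1}\le3$.

*Upper bound.* For $|\alpha|\le\pi/2$,
$$-\cos(p\alpha)\le-\cos(2\alpha)\le\sin^2\alpha\le|\sin\alpha|^p.$$
Thus $-\operatorname{Re}z^p\le|\operatorname{Im}z|^p$ whenever $\operatorname{Re}z\ge0$. Choose an orthonormal basis in which $D+K$ is triangular. The imaginary parts of its eigenvalues are then the diagonal entries of the Hermitian matrix $-iK$. Their $\ell_p$ norm is at most $\|K\|_p$. ∎

### B.3. Proof of Lemma B.3

By continuity, assume $D\succ0$. For skew-Hermitian $K$ and $E$, define
$$F(\zeta)=\tau(\zeta D+K+E)+\tau(\zeta D+K-E)-2\tau(\zeta D+K).$$
Each argument has Hermitian part $(\operatorname{Re}\zeta)D$. Hence $F$ is holomorphic for $\operatorname{Re}\zeta>0$ and continuous for $\operatorname{Re}\zeta\ge0$.

On the imaginary axis, all three arguments are skew-Hermitian. On such matrices, $\operatorname{Re}\tau=\cos(p\pi/2)\|\cdot\|_p^p$, which is concave. So $\operatorname{Re}F\le0$ on this axis.

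For a fixed matrix $K'$ and large $|\zeta|$, the spectrum of $D+K'/\zeta$ is close to that of $D$. In the closed right half-plane we therefore have
$$\tau(\zeta D+K')=\zeta^p\tau(D+K'/\zeta).$$
When $\tau$ is expanded at $D$, the constant and linear terms cancel in $F$. Hence $F(\zeta)=O(|\zeta|^{p-2})\to0$ as $|\zeta|\to\infty$.

The maximum principle now gives $\operatorname{Re}F(1)\le0$. This is midpoint convexity of $-\operatorname{Re}\tau(D+\cdot)$, and continuity gives convexity. ∎

## Appendix C. Proof of Theorem 2

The case $p=2$ is immediate.

**Step 1: the case $1<p<2$.** The lower bound in (B1) follows by choosing $M(Z)$ in (3). The upper bound follows from Theorem 1(ii) and $\|Z\|_p\le\|M\|_p$. For $\theta\in[-1,1]$,
$$\mathbf U_p(S_0+\theta Z,Z)=\sup\{\Phi_p(S_0+\theta M_{12},M):M\succeq0,\ M_{12}=Z\}.$$
This is concave in $Z$ by Theorem 1(i). The values $\theta=\pm1$ give (B2), and $\theta=0$ gives concavity in $Z$. Convexity in $S$ follows from Theorem 1(iii).

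**Step 2: the case $p>2$.** Write $\beta=\beta_p=\beta_q$. We use the conjugacy formula
$$\sup_A\Big\{\langle Y,A\rangle-\frac{a^q}q\|A\|_q^q\Big\}=\frac{\|Y\|_p^p}{pa^p},\qquad a>0.$$
Restrict the supremum in (4) to balanced matrices $M(Y)$. By Theorem 1(ii), the sup–inf is at least
$$\sup_Y\Big\{\langle S,Y\rangle-\frac{\beta^q}q\|Y\|_q^q\Big\}+\inf_A\Big\{\frac1q\|A\|_q^q-\langle Z,A\rangle\Big\}=\frac{\|S\|_p^p}{p\beta^p}-\frac{\|Z\|_p^p}p.$$
In the same way, $\Phi_q(A,M)\le\beta^q\|A\|_q^q-\|M_{12}\|_q^q$ shows that the sup–inf is at most
$$\frac{\|S\|_p^p}p-\frac{\|Z\|_p^p}{p\beta^p}.$$
Multiplying by $p\beta^p$ proves (B1).

Next let $S=S_0+\theta Z$ with $\theta\in[-1,1]$, and substitute $A=A_0+\theta M_{12}$ in the inner infimum. The terms $\theta\langle Z,M_{12}\rangle$ cancel, and the objective becomes
$$\tfrac1q\Phi_q(A_0+\theta M_{12},M)+\langle S_0,M_{12}\rangle-\langle Z,A_0\rangle.$$
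For each $A_0$, this is jointly concave in $(M,Z)$. Taking the infimum over $A_0$ and then the supremum over $M$ leaves a concave function of $Z$. This proves (B2) and concavity in $Z$. Finally, (4) is a supremum of affine functions of $S$, so it is convex in $S$.

**Step 3: evaluation.** We use the standard guarantee of the ellipsoid method (Grötschel et al. 1988, Section 4.3). Suppose that a convex body has known inscribed and circumscribed balls and an approximate membership test. Then a bounded concave function on it can be maximized to accuracy $\delta$ from approximate function values. The time is polynomial in the dimension, in the encoding lengths of the two balls and of the bound on the function, and in $\log(1/\delta)$.

The function $\Phi_p$ can be evaluated in polynomial time. Eigenvalues can be approximated as roots of the characteristic polynomial, and $z^p$ is Lipschitz on bounded subsets of the closed right half-plane. Theorem 1(ii) bounds $\Phi_p$ on bounded sets. It remains to bound the optimization domains. Since $\mathbf U_p$ is homogeneous of degree $p$, assume $\|S\|_p,\|Z\|_p\le1$.

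For $p<2$, the optimal value in (3) is at least $-\beta_p^p$. By Theorem 1(ii), we may impose $L,R\preceq2\beta_pI$. The resulting set of pairs $(L,R)$ contains the Euclidean unit ball around $(2I,2I)$.

For $p>2$, the bound $\rho^{q-1}\ge1+(q-1)\ln\rho$ gives
$$\rho^q/q-\rho\ge\rho(\ln\rho-1)/p,\qquad\rho>0.\tag{8}$$
The sup–inf in (4) is at least $-1/p$. Taking $A=0$ shows that the inner infimum is at most $\|M\|_q-\|M\|_q^q/q$. By (8), this is less than $-1/p$ when $\|M\|_q\ge4$. We may therefore impose $0\preceq M\preceq4I$.

For such $M$, the inner objective is at most $\|M\|_q$ at $A=0$. At any $A$, it is at least
$$\|A\|_q^q/q-\|A\|_q-\beta^q\|M\|_q^q-\|M\|_q.$$
By (8), its minimizers lie in a ball whose radius is polynomial in $p$ and the dimensions. The inner problem is convex by Theorem 1(iii), and its value is concave in $M$ by Theorem 1(i). Two nested uses of the ellipsoid method complete the proof. ∎

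## Appendix D. Proof of Theorem 3

By Lemma 1(b), $\|\cdot\|$ is $(r,N)$-representable with $r=s'$. The choice of $p$ gives
$$p^*-1=\min\{s^*-1,m\},\qquad|1/p-1/r|\le1/(m+1).$$
Since $N^{1/(m+1)}\le2$, every matrix $C$ with at most $N$ singular values satisfies
$$\|C\|_r\le c\|C\|_p\le2\|C\|_r.$$
Hence $\mathbf V=c^p\mathbf U_p$ is Burkholder for $(\|\cdot\|_r,p,\beta)$, with $\beta=2\beta_p$ as in (6).

For the lower bound in (B1), choose $\tilde Z$ of minimal norm in (5), and note that every lift of $S$ has norm at least $\|S\|$. For the upper bound, choose $\tilde S$ of minimal norm, and note that every lift of $Z$ has norm at least $\|Z\|$.

For (B2), fix $S_0$ and $\epsilon$. If $\tilde Z$ lifts $Z$, then the lifts of $S_0+\epsilon Z$ are exactly the matrices $\tilde S_0+\epsilon\tilde Z$ with $\tilde S_0$ a lift of $S_0$. Therefore
$$\mathbf U(S_0+\epsilon Z,Z)=\sup_{\tilde Z\text{ lift of }Z}\ \inf_{\tilde S_0\text{ lift of }S_0}\mathbf V(\tilde S_0+\epsilon\tilde Z,\tilde Z).$$
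The infimum is concave in $\tilde Z$, and the constraint on $(Z,\tilde Z)$ is linear. So the supremum is concave in $Z$.

To evaluate (5), find any lifts $S_1$ of $S$ and $Z_1$ of $Z$ by linear algebra. By (B1) for $\mathbf V$, the outer and inner problems may be restricted respectively to
$$\|\tilde Z\|_r^p\le\beta^p(\|S_1\|_r^p+\|Z_1\|_r^p),\qquad\|\tilde S\|_r^p\le\beta^p(\|S_1\|_r^p+\|\tilde Z\|_r^p).$$
We optimize over Euclidean balls that contain these sets within the two affine spaces of lifts. By Theorem 2, the inner problem is convex, the outer problem is concave, and $\mathbf V$ can be evaluated in polynomial time because $p^*\le m+1$. The ellipsoid method applies as before. ∎

## Appendix E. Proof of Theorem 4

Rounds with $B=0$ have $X_t=0$ and $\hat y_t=0$, so they contribute nothing. The restarts divide the remaining rounds into phases. By the triangle inequality, it suffices to bound the left side of (7) in each phase and add the bounds.

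Fix a phase with scale $B$, and put $b=\beta B$. The restart rule ensures that $\|Z\|\le B$ after every round of the phase. By (B2), $f_t$ is concave, so
$$g_t\hat y_t\le f_t(0)-f_t(g_t).\tag{9}$$
Sum (9) over the phase. Let $S$ and $Z$ be the sums at its end. Since $\mathbf U(0,0)=0$, (B1) gives
$$\sum_tg_t\hat y_t+\|S\|\le\frac{b^p-\|S\|^p}{pb^{p-1}}+\|S\|\le b.$$
The last step is the tangent-line inequality for $x^p$ at $x=b$.

The scale more than doubles at each restart. The total over all phases is thus at most $2\beta B_{\rm last}$. Each value of $Z$ is a difference of two partial sums of $\epsilon_ug_uX_u$. Hence
$$B_{\rm last}\le4\max_t\Big\|\sum_{u\le t}\epsilon_ug_uX_u\Big\|+2\max_t\|X_t\|,$$
which proves (7). The regret bound follows from (1).

**Finite precision.** In step 1 of the algorithm, replace $\nu$ by any number in $[\nu,2\nu]$. Such a number is found by convex optimization over lifts. The argument above is unchanged, except that the bound on $B_{\rm last}$ doubles.

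In round $t$ we have $\|S\|\le(t-1)B$ and $\|Z\|,\|X_t\|\le B$. By (B1),
$$|f_t|\le\Lambda:=\beta B(t+2)^p\quad\text{on }[-2,2].$$
By concavity, $f_t$ is $2\Lambda$-Lipschitz on $[-1,1]$.

For $0<h\le1$, let $a=(f_t(h)-f_t(0))/h$. Concavity gives $f_t(g)\le f_t(0)+ag$ outside $(0,h)$. Inside that interval, the inequality holds with error at most $4\Lambda h$. Evaluating $f_t$ to accuracy $\Lambda h^2$ changes $a$ by at most $2\Lambda h$. Using the computed slope as $a_t$, we obtain (9) with error at most $6\Lambda h$.

Take $h=(t+2)^{-\lceil p\rceil-2}/6$. The errors sum to at most
$$\beta B_{\rm last}\sum_{t\ge1}(t+2)^{-2}\le\beta B_{\rm last}/2.$$
The two approximations together multiply the bound by at most $5/2$. They require polynomially many bits, so Theorem 3 gives polynomial time per round. ∎

## Appendix F. Proof of Theorem 5

For $G=(G_1,\dots,G_T)\in\mathbb R^{nT}$, let
$$\Gamma(G,\epsilon)=\max_t\Big\|\sum_{u\le t}\epsilon_uG_u\Big\|.$$
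The inequalities of Lévy and Kahane (Ledoux and Talagrand 1991, Chapters 2 and 4) state that, for a universal constant $C_0$ and all integers $k\ge1$,
$$\mathbb E\,\Gamma(G,\epsilon)^k\le2\,\mathbb E\Big\|\sum_t\epsilon_tG_t\Big\|^k\le2\big(C_0\sqrt k\operatorname{Rad}(G)\big)^k.$$
Summing the exponential series gives a universal constant $c_0$ such that
$$\mathbb E\exp(\Gamma(G,\epsilon)/c_0)\le e\quad\text{whenever }\operatorname{Rad}(G)=1.$$

Let $\bar\Gamma(G)$ be the average of $\Gamma(G,\epsilon)$ over the $J=nT$ sampled sign sequences. If $\operatorname{Rad}(G)=1$, Markov's inequality gives
$$\Pr(\bar\Gamma(G)>4c_0)\le e^{-4J}e^J=e^{-3J}.$$

By Jensen's inequality, $\operatorname{Rad}(G)\ge\max_t\|G_t\|$, so $\operatorname{Rad}$ is a norm on $\mathbb R^{nT}$. Its unit sphere has a $1/2$-net of size at most $5^{nT}$. Thus $\bar\Gamma\le4c_0$ on the net, except with probability at most $5^{nT}e^{-3nT}\le e^{-nT}$.

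On this event, let $\gamma$ be the maximum of the seminorm $\bar\Gamma$ on the sphere. The net gives $\gamma\le4c_0+\gamma/2$. Hence
$$\bar\Gamma(G)\le8c_0\operatorname{Rad}(G)\qquad\text{for every }G.\tag{10}$$

Now consider any run of Algorithm 2, and put $G_t=g_tX_t$. The right side of (1) is affine in the predictions. Averaging (7) over the copies and applying (10) gives
$$\operatorname{Reg}_T\le64c_0\beta\operatorname{Rad}(G)+4\beta\max_t\|X_t\|.$$

The function $g\mapsto\operatorname{Rad}(g_1X_1,\dots,g_TX_T)$ is convex on $[-1,1]^T$ and equals $\operatorname{Rad}(X_{1:T})$ at every vertex. Therefore $\operatorname{Rad}(G)\le\operatorname{Rad}(X_{1:T})$, and
$$\operatorname{Reg}_T\le(64c_0+4)\,\beta\operatorname{Rad}(X_{1:T}).$$

Substituting (6) gives the stated bound. The finite-precision version changes only the universal constant. It runs $nT$ copies of a polynomial-time algorithm, so it also runs in polynomial time. ∎
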